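\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}

\title{Exact Training of One-Class Support Vector Machines With and Without
Privileged Information:\\ Tight Subquadratic Kernel Complexity Under a Bounded Score Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-class Support Vector Machine (OC-SVM, Sch\"olkopf et al.~\cite{scholkopf}) trained on $l$
examples has at least $\nu l$ nonzero dual coefficients, and so does its version with privileged
information (OC-SVM+, Lange et al.~\cite{lange}). A direct optimality check therefore takes order
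$l^2$ kernel evaluations. In this paper, we show that randomized shrinking finds the \emph{exact}
solution, with probability tending to one, at a polynomially smaller cost. Suppose that the kernels
are bounded, the normalized hyperparameters are fixed, the examples are i.i.d., and the scores of a
new example have bounded density. Then, up to logarithmic factors, the worst-case number of kernel
evaluations is $l^{4/3}$ for OC-SVM and $l^{3/2}$ for OC-SVM+. The lower bounds hold for every
algorithm that sees the data only through the kernels. The upper bounds also count arithmetic
operations, apart from one quadratic program with about $l^{1/3}$ or $l^{1/2}$ variables.
For arbitrary data and a bounded kernel, we show that a box-constrained SVM dual can be solved
exactly, with high probability, from $O(lH\ln^3 l)$ kernel evaluations, where $H$ is a weighted
count of the examples near the margin.
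\end{abstract}

\section{Introduction}

\subsection{Privileged information}
Training examples often carry features that will be missing when the model is applied. Vapnik and
Vashist~\cite{vapnik} proposed to use such privileged features to model the slack variables of an
SVM. Burnaev and Smolyakov~\cite{burnaev} brought this idea to anomaly detection, which gave the
model OC-SVM+.

Lange, Smolyakov and Burnaev~\cite{lange} developed Sequential Minimal Optimization (SMO) for
OC-SVM+ and proved that it stops for every positive tolerance. They also compared several
\emph{shrinking} rules, which keep the function values up to date only on a cache of examples.
In their experiment the natural rules were slower than no shrinking at all, because the values
outside the cache eventually have to be recalculated. Training was also slower with privileged
features than without them. They left a finer analysis of shrinking to future work.

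Two questions arise. What is the least training cost that any shrinking rule, or any other method,
can achieve? Does privileged information raise this cost?

\subsection{Support Vector Machines}
The cost of a kernel SVM solver is commonly measured in kernel evaluations. Bottou and
Lin~\cite{bottou} give the standard informal reason why it grows at least quadratically. To check
the optimality conditions, a solver calculates the gradient, and this takes the number of examples
times the number of support vectors. In one-class models the equality constraint forces at least
$\nu l$ nonzero coefficients, and $\nu$ is a fixed anomaly budget. The check alone thus costs order
$l^2$, however few iterations were needed.

However, most coefficients lie at a bound, and a rough value of the gradient is enough to confirm
this. Only examples close to the boundary need precise values. The difficulty is that we do not know
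in advance which examples these are, and their values depend on all the other coefficients.

\subsection{Paper contribution and structure}
We answer both questions in the model where data are accessed through bounded kernels. The notation
$\tO$ hides powers of $\ln l$. All our algorithms are randomized and may fail with probability
tending to zero.
\begin{itemize}
\item For i.i.d.\ data with a bounded score density and fixed normalized hyperparameters, OC-SVM is
solved exactly with $\tO(l^{4/3})$ kernel evaluations, and OC-SVM+ with $\tO(l^{3/2})$. The same
bounds hold for arithmetic operations, apart from one small quadratic program. The memory is
$\tO(l)$ (Theorem~\ref{th:time}).
\item Both exponents are optimal in the worst case over this class (Theorem~\ref{th:lower}).
So privileged information raises the exponent from $4/3$ to $3/2$.
\item On \emph{every} data set, a box-constrained SVM dual is solved exactly with $\tO(lH)$ kernel
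evaluations, where $H$ depends only on the margins of the solution (Theorem~\ref{th:any}). For
OC-SVM with score density at most $A$ this gives $\tO(l^{4/3}A^{2/3})$, which is optimal for
$5\le A\le l/\ln^6l$. For the Gaussian kernel it gives an exponent below $2$ in any dimension,
provided that the data are bounded and one feature has a bounded conditional density
(Corollary~\ref{cor}).
\end{itemize}

Section~\ref{s:rel} reviews earlier work. Section~\ref{s:models} introduces the models and studies
their margins. Section~\ref{s:alg} presents the algorithms, and Section~\ref{s:lower} the lower
bounds. Sections~\ref{s:disc} and~\ref{s:concl} contain the discussion and the conclusion. The
proofs for Sections~\ref{s:alg} and~\ref{s:lower} are in Appendix~\ref{app}.

\section{Related work}\label{s:rel}

\subsection{SMO and shrinking in SVM models}
SMO is due to Platt~\cite{platt}. It was adapted to OC-SVM by Sch\"olkopf et al.~\cite{scholkopf}
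and to OC-SVM+ by Lange et al.~\cite{lange}. Shrinking was introduced by Joachims~\cite{joachims}
and is a part of LIBSVM (Chang and Lin~\cite{libsvm}). Hush et al.~\cite{hush} bounded the running
time of decomposition methods for a prescribed accuracy. These solvers calculate the full gradient.

Ogawa et al.~\cite{ogawa} and Wang et al.~\cite{wang} developed \emph{safe} screening, in which a
region known to contain the solution certifies that some coefficients are at a bound.
Lemma~\ref{l:shrink} is a rule of this type. Portnoy and Koenker~\cite{portnoy} used a subsample to
reduce linear quantile regression to a band of undecided examples. Our steps in Lemma~\ref{l:steps}
are essentially those of the Stochastic Batch Perceptron of Cotter et al.~\cite{cotter}, which
computes approximate solutions. We analyze them by Blackwell's~\cite{blackwell} approachability
argument.

We know of no earlier subquadratic bound for exact training with a general kernel and linearly many
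support vectors.

\subsection{Kernel evaluations}
The following results are the closest to our other tools.
\begin{itemize}
\item \emph{Upper bounds:} Alaoui and Mahoney~\cite{alaoui} and Musco and Musco~\cite{musco} bounded
the spectral error of Nystr\"om approximation. Lemma~\ref{l:land} is an adaptive variant, proved
with Tropp's~\cite{tropp} matrix supermartingale. Bagaria et al.~\cite{bagaria} find an exact medoid
by estimating each row sum only as precisely as necessary. Algorithm~3 applies this bandit idea to a
quadratic program, where the row sums themselves depend on the unknown solution.
Miroszewski~\cite{miro} studies adaptive allocation of noisy kernel measurements for SVMs.
\item \emph{Lower bounds:} Cesa-Bianchi et al.~\cite{cesa} studied learning with a budget of kernel
evaluations. Fern\'andez et al.~\cite{fernandez} obtained tight bounds for approximate kernel ridge
regression and kernel $k$-means. We borrow their device of hiding a category in each example.
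Backurs et al.~\cite{backurs} showed that, under the Strong Exponential Time Hypothesis,
high-accuracy kernel SVM training takes almost quadratic time on worst-case data.
\end{itemize}

\section{One-class SVM models}\label{s:models}

\subsection{Dual formulations}
Let $K$ and $K^*$ be positive semidefinite kernels with feature maps $\phi$, $\phi^*$ of norm at most
one. Fix $\nu\in(0,1)$ and $\gamma_0>0$. Put $M=\nu l$ and, as in the speed tests of~\cite{lange},
$\gamma=\gamma_0l$. Implied constants may depend on $\nu$ and $\gamma_0$, and $l$ is assumed large.
Writing $K$, $K^*$ also for the kernel matrices, OC-SVM is
\begin{equation}\label{oc}
\min_\alpha\ \frac1M\alpha^\top K\alpha,\qquad \sum_k\alpha_k=M,\quad 0\le\alpha_k\le1,
\end{equation}
and OC-SVM+ is
\begin{equation}\label{ocp}
\min_{\alpha,\delta}\ \frac1M\alpha^\top K\alpha+\frac1\gamma(\alpha-\delta)^\top K^*(\alpha-\delta),
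\qquad \sum_k\alpha_k=\sum_k\delta_k=M,\quad \alpha_k\ge0,\quad 0\le\delta_k\le1.
\end{equation}
The decision and correcting functions, without their intercepts, are
\[
f(x)=\frac1M\sum_k\alpha_kK(x_k,x),\qquad
f^*(x^*)=\frac1\gamma\sum_k(\alpha_k-\delta_k)K^*(x_k^*,x^*).
\]
Let $f_k$, $f_k^*$ be their values at example $k$. A feasible point of \eqref{oc} is
\emph{$\tau$-approximate} if $\max_{\alpha_k>0}f_k-\min_{\alpha_k<1}f_k\le\tau$. For \eqref{ocp}
the conditions are~\cite{lange}
\[
\max_{\alpha_k>0}(f_k+f_k^*)-\min_k(f_k+f_k^*)\le\tau,\qquad
\max_{\delta_k<1}f_k^*-\min_{\delta_k>0}f_k^*\le\tau .
\]
Exact solutions correspond to $\tau=0$.

Up to a positive factor, both objectives have the form
\begin{equation}\label{F}
F(a)=\tfrac12\|Ua\|^2+d^\top a,\qquad Ua=\sum_ka_ku_k,\qquad \|u_k\|\le1,
\end{equation}
with $d=0$. For \eqref{oc} take $a=\alpha$ and $u_k=\phi(x_k)$. For \eqref{ocp} take
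$a=(\alpha,\delta)$, $\kappa^{-2}=1/\nu+1/\gamma_0$, and
\[
u_k=\kappa\Big(\frac{\phi(x_k)}{\sqrt\nu},\frac{\phi^*(x_k^*)}{\sqrt{\gamma_0}}\Big),\qquad
u_{l+k}=-\kappa\Big(0,\frac{\phi^*(x_k^*)}{\sqrt{\gamma_0}}\Big).
\]
An entry of the Gram matrix $G_{jk}=\ip{u_j}{u_k}$ costs at most two kernel evaluations.
The coefficients form \emph{blocks} of size $l$ with sum $M$. A block is \emph{capped} if it has the
upper bound $1$. Only the $\alpha$-block of \eqref{ocp} is uncapped.

\subsection{Scores and margins}
Let $a^\circ$ be a solution. The vector $W^\circ=Ua^\circ$ is unique, and so are the \emph{scores}
$g_k=\ip{W^\circ}{u_k}$. They equal $Mf_k$ in OC-SVM. In OC-SVM+ they equal
$\kappa^2l(f_k+f_k^*)$ in the $\alpha$-block and $-\kappa^2lf_k^*$ in the $\delta$-block.

The \emph{threshold} $\rho$ of a block is its $q$-th smallest score, where $q=\lceil M\rceil$ for a
capped block and $q=1$ otherwise. Every solution minimizes $g^\top a$ over the feasible set, so
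\begin{equation}\label{kkt}
a_k^\circ=1\ \text{ if } g_k<\rho,\qquad a_k^\circ=0\ \text{ if } g_k>\rho .
\end{equation}
We define the \emph{margins} and their counting function by
\[
m_k=|g_k-\rho|,\qquad N(t)=\#\{k: m_k\le t\}.
\]

Our assumption on random data says that the scores of a new example do not pile up.
Let $A\ge1$ and $0<\beta\le1$.

\medskip\noindent\textbf{Condition $D(A,\beta)$.}
\emph{The training examples and a new example $(X,X^*)$ are i.i.d. With probability at least $1-1/l$
over the training sample, the conditional law of $f(X)$ gives probability at most $At^\beta$ to every
interval of length $t$. For OC-SVM+ this is required instead of both $f(X)+f^*(X^*)$ and $f^*(X^*)$.}
\medskip

The case $\beta=1$ is a \emph{bounded score density}. For OC-SVM it holds, for instance, if one
feature has a bounded conditional density and all functions $K(x,\cdot)$ increase in this feature
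with slope bounded away from zero. The kernels, the dimension and the distribution may depend on $l$.

\begin{proposition}\label{prop}
Assume $D(A,\beta)$ and put $\Lambda=A\ln^2l$. With probability $1-O(1/\ln l)$:
\begin{itemize}
\item[(a)] in OC-SVM, $N(t)\le\Lambda l(t/l)^\beta$ for all $t\ge1$;
\item[(b)] in OC-SVM+ with $\beta=1$, $N(t)\le\Lambda t$ for all $t\ge\sqrt l$.
\end{itemize}
\end{proposition}

\begin{proof}
We use a stability argument in the spirit of Bousquet and Elisseeff~\cite{bousquet}. Replace example
$k$ by an independent copy, and mark the new objects by primes. In each block we write $k$ for the
index of this example. Take $a^\circ$ and $a'$ to be the solutions of least Euclidean norm.

In a block, let $o_i(W)$ be the $i$-th smallest of the numbers $\ip W{u_j}$, $j\ne k$. It is a
$1$-Lipschitz function of $W$. Let $h(W,\mu)$ be the least value of $\sum_{j\ne k}a_j\ip W{u_j}$
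over coefficients that respect the bounds and sum to $\mu$. It equals
$\int_0^\mu o_{\lceil s\rceil}(W)\,ds$ in a capped block and $\mu o_1(W)$ otherwise.
By optimality of $a^\circ$, zero is a subgradient at $W^\circ$ of the $1$-strongly convex function
\[
\Phi(W)=\tfrac12\|W\|^2-\sum_{\text{blocks}}\big[h(W,M-a_k^\circ)+a_k^\circ\ip W{u_k}\big].
\]
Likewise, $W'$ minimizes $\Phi'$. Each block contributes at most $|a_k^\circ-a_k'|+a_k^\circ+a_k'$
to the Lipschitz constant of $\Phi-\Phi'$. Adding the two strong convexity inequalities, we get
\[
\|W^\circ-W'\|\le2\sum_{\text{blocks}}\max(a_k^\circ,a_k').
\]
In OC-SVM the right side is at most $r=2$. In OC-SVM+ symmetry gives $\E\alpha_k^\circ=\E\alpha_k'=\nu$,
so it is at most $r=2+2\sqrt l$ except with probability $2/\sqrt l$.

For all indices $k$ of a block but one, $\rho$ equals $o_{q-1}(W^\circ)$ or $o_q(W^\circ)$. For such
$k$, the inequalities $m_k\le t$ and $\|W^\circ-W'\|\le r$ put $\ip{W'}{u_k}$ within $t+2r$ of
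$o_{q-1}(W')$ or $o_q(W')$. These two numbers depend only on the modified sample, for which example
$k$ is a new example. So this event has probability at most $1/l+O(A((t+r)/l)^\beta)$.

Summing over $k$ gives $\E N(t)=O(Al(t/l)^\beta)$ in the stated ranges. It remains to apply Markov's
inequality at $O(\ln l)$ dyadic values of $t$, since the claim is trivial for $t\ge l$.
\end{proof}

The two ranges differ because an uncapped coefficient can be large. This is where the two exponents
come from. Our upper bounds use Condition $D$ only through Proposition~\ref{prop}, so they apply to
any data set that satisfies its conclusion.

\section{Shrinking algorithms}\label{s:alg}
Throughout, $L=20\ln l$.

\subsection{Shrinking and caching}
A cache $\C$ is \emph{safe} if each index outside it has positive margin and is fixed at its value
in \eqref{kkt}. Solving the problem over the coefficients of a safe cache gives an exact solution of
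the whole problem.

Given estimates $\hat g_k$, $k\in\C$, the procedure \textsc{Shrink}$(r)$ does the following in each
block. If $j$ coefficients are already fixed at $1$, it takes the $(q-j)$-th smallest estimate
$\hat\rho$. It fixes $a_k=1$ if $\hat g_k<\hat\rho-2r$, fixes $a_k=0$ if $\hat g_k>\hat\rho+2r$, and
removes these indices from $\C$.

\begin{lemma}\label{l:shrink}
If $\C$ is safe and $|\hat g_k-g_k|\le r$ on $\C$, then after \textsc{Shrink}$(r)$ the cache is safe
and $|\C|\le N(4r)$.
\end{lemma}

\subsection{Optimization steps}
Starting from $W_0=0$, a \emph{sampled step} finds a feasible $a^s$ that minimizes
$\sum_ka_k(\ip{W_s}{u_k}+d_k)$, which only requires sorting. It draws an index $k$ with probability
$a_k^s/\|a^s\|_1$ and sets
\[
W_{s+1}=\frac{sW_s+\|a^s\|_1u_k}{s+1}.
\]
Updating the values $\ip{W_s}{u_j}$, $j\in\C$, takes $|\C|$ entries of $G$. This is the same order as
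for an SMO step.

\begin{lemma}\label{l:steps}
Let $a^\circ$ minimize \eqref{F} over a polytope contained in $\{a\ge0,\ \|a\|_1\le\mu\}$. Suppose
that each step uses a feasible $a^s$ whose linear objective is at most that of $a^\circ$. Then for
every $s\ge1$, with probability at least $1-e^{-L}$,
\[
\|W_s-Ua^\circ\|\le12\mu\sqrt{L/s}.
\]
\end{lemma}

\subsection{Recalculating with landmarks}
The scores also contain the contribution of the coefficients fixed at $1$. We calculate a low-rank
part of it exactly, from the complete rows of a few random \emph{landmarks}, and sample the rest.
In this subsection there are $l$ vectors $u_k$.

\begin{lemma}\label{l:land}
In each of a sequence of rounds, let an index and a probability be chosen, depending on the past, and
let the index become a landmark with this probability. Let $\pi_k$ be the sum of the probabilities
spent on $k$ so far. With probability at least $1-le^{-L}$, the following holds at all times. If a
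set $S$ contains the landmarks and $P$ is the projection onto the span of $\{u_k:k\in S\}$, then
\begin{itemize}
\item[(a)] $\sum_j\pi_j\ip{(I-P)u_k}{u_j}^2\le2L$ for every $k$;
\item[(b)] $\|(I-P)U\Delta\|^2\le2L\sum_{k\notin S}\Delta_k^2/\pi_k$ for every vector $\Delta$,
provided that all $\pi_k>0$.
\end{itemize}
\end{lemma}

In particular, we may draw a set $S$ of landmarks \emph{at rate $p$}, taking each index independently
with probability $p$. For $b\in\{0,1\}^l$ and $\pi\in[p,1]$, let $\tilde b_j$ independently equal
$b_j/\pi$ with probability $\pi$ and $0$ otherwise. The \emph{estimate of level $\pi$} of $(Gb)_k$ is
\begin{equation}\label{est}
(G\tilde b)_k+G_{kS}\,G_{SS}^{+}\,\big(G(b-\tilde b)\big)_S ,
\end{equation}
where $G_{SS}^+$ is the pseudoinverse. Beyond the rows of the landmarks, it costs one entry per
nonzero $\tilde b_j$. There are $O(\pi l+L)$ of these with probability at least $1-e^{-L}$.
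For $\pi=1$ the estimate is exact.

\begin{lemma}\label{l:est}
If $S$ satisfies Lemma~\ref{l:land}(a) with all $\pi_j=p$, then for each $k$ the error of \eqref{est}
is at most $3L/\sqrt{p\pi}$ with probability at least $1-2e^{-L}$.
\end{lemma}

\subsection{Optimization algorithms}
Both algorithms below start with all indices in $\C$. Both end by calculating $G$ on $\C$ and the
exact contribution of the fixed coefficients to the cached scores, which takes $O(l|\C|)$
evaluations. These data define the \emph{final program} in the cached coefficients.

\medskip\noindent\textbf{Algorithm 1 (OC-SVM+).} For $s=1,\dots,l$:
\begin{enumerate}
\item Obtain $W_s$ by a sampled step over the feasible points that agree with the fixed coefficients.
Indices fixed at $1$ take part in the draw.
\item Apply \textsc{Shrink}$(r_s)$ with $\hat g_k=\ip{W_s}{u_k}$ and $r_s=24M\sqrt{L/s}$.
\end{enumerate}

\noindent\textbf{Algorithm 2 (OC-SVM).} Draw landmarks at rate $p=l^{-2/3}$. For $r=l,l/2,l/4,\dots$,
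as long as $r\ge l^{1/3}$:
\begin{enumerate}
\item Let $n=|\C|$ and $\varepsilon=\min\{r/3,\ r^2/(9n)\}$. Let $b$ be the indicator of the
coefficients fixed at $1$.
\item For $k\in\C$, let $d_k$ be a fresh estimate of $(Gb)_k$ of level
$\min\{1,\max\{p,\ 9L^2/(p\varepsilon^2)\}\}$.
\item Starting from zero, make $s=\lceil1296Ln^2/r^2\rceil$ sampled steps for \eqref{F} in the cached
coefficients only, with linear term $d$, bounds $[0,1]$ and sum $M-\|b\|_1$.
\item Apply \textsc{Shrink}$(r)$ with $\hat g_k=d_k+\ip{W_s}{u_k}$.
\end{enumerate}

\begin{theorem}\label{th:time}
On every data set, each of the two algorithms ends with a safe cache with probability at least
$1-1/l$. Under Condition $D(A,1)$ with fixed $A$, with probability $1-o(1)$:
\begin{itemize}
\item[(a)] Algorithm~1 uses $\tO(l^{3/2})$ kernel evaluations and arithmetic operations, and its
final program has $\tO(l^{1/2})$ variables;
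\item[(b)] Algorithm~2 uses $\tO(l^{4/3})$ kernel evaluations and arithmetic operations, and its
final program has $\tO(l^{1/3})$ variables;
\item[(c)] both algorithms store $\tO(l)$ numbers.
\end{itemize}
\end{theorem}

The cost of an interior point method is cubic in the number of variables, times a factor for the
precision (Monteiro and Adler~\cite{monteiro}). For the final programs this cube is $\tO(l^{3/2})$
and $\tO(l)$ respectively.

\subsection{Arbitrary data}
Now let the feasible set of \eqref{F} be any nonempty intersection of $[0,1]^l$ with a known affine
subspace, and let $d$ be known. Fix a solution $a^\circ$ and Lagrange multipliers of the equality
constraints. Let $m_k$ be the absolute value of the $k$-th partial derivative of the corresponding
Lagrangian at $a^\circ$. For OC-SVM we may take the margins defined above. By convexity and the
optimality conditions, $a_k^\circ\in\{0,1\}$ whenever $m_k>0$, and
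\begin{equation}\label{growth}
F(a)-F(a^\circ)\ge\sum_km_k|a_k-a_k^\circ|\qquad\text{for all feasible }a.
\end{equation}
Define
\begin{equation}\label{H}
H=\min\Big\{n\in[1,l]:\ \sum_k\min\Big(1,\frac{l}{n\,m_k^2}\Big)\le n\Big\},
\end{equation}
where an index with $m_k=0$ contributes $1$. An example with a large margin contributes little,
whether or not it is a support vector.

The next algorithm never fixes a coefficient. It gives each example its own precision, and raises it
when an optimistic model of $F$ wants to move the coefficient of that example.

\medskip\noindent\textbf{Algorithm 3.} A \emph{run} has a parameter $p\in[1/l,1]$ that is a power of
two. It starts with $b=0$ and performs epochs with $t=1/p,\ 1/(2p),\dots$, as long as $t\ge p^{-1/2}$.
It then performs one epoch with $t=0$ and returns its last point $a$.

An \emph{epoch} draws a fresh set $S$ of landmarks at rate $p$ and sets all $\pi_k=p$. For this
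initial set $S$, it prepares the estimates \eqref{est} of levels $p,2p,4p,\dots,1$, evaluating each
one only when it is first needed. The rows of all indices in $S$ are calculated completely. The epoch
repeats the following steps.
\begin{enumerate}
\item For $k\in S$, let $v_k=(Gb)_k$ and $e_k=0$. For $k\notin S$, let $v_k$ be the estimate of the
least level that is at least $\pi_k$, and let $e_k=3L/\sqrt{p\pi_k}$.
\item Let $P$ be the projection for the current set $S$. With $\Delta=a-b$, find a feasible $a$ that
minimizes
\[
\Psi(a)=\sum_k\big((v_k+d_k)\Delta_k-e_k|\Delta_k|\big)+\tfrac12\|PU\Delta\|^2 .
\]
\item Let $E=\sum_ke_k|\Delta_k|$. If $E\le4t\|\Delta\|_1$, round $a$ to a nearest point
$b\in\{0,1\}^l$ and end the epoch.
\item Otherwise \emph{select} an index $k$ with probability $e_k|\Delta_k|/E$. Increase $\pi_k$ by
$p$, and add $k$ to $S$ with probability $p$. If now $\pi_k=1$, add it in any case.
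\end{enumerate}
The algorithm tries the values of $p$ in increasing order until a run finishes. A run is abandoned
after $c_0pl^2L^3$ evaluations, where $c_0$ is a large absolute constant.
\medskip

The function $\Psi$ is determined by the calculated entries. It is convex, because $|\Delta_k|$ is
linear on the box when $b_k\in\{0,1\}$. The point $b$ need not be feasible.

\begin{theorem}\label{th:any}
For every problem of this form, with probability at least $1-1/l$, Algorithm~3 returns an exact
solution after $O(lH\ln^3l)$ kernel evaluations. It does not need to know $H$, and it solves a
polynomial number of convex quadratic programs.
\end{theorem}

This covers the supervised SVM with penalty $C$. There $a=\alpha/C$, and $m_k$ is $1/C$ times the
distance of the functional margin of example $k$ from $1$. For OC-SVM we obtain the following.

\begin{corollary}\label{cor}
With probability $1-o(1)$, Algorithm~3 solves OC-SVM exactly with
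\begin{itemize}
\item[(a)] $\tO\big((Al^2)^{2/(2+\beta)}\big)$ kernel evaluations under Condition $D(A,\beta)$,
which is $\tO(l^{4/3}A^{2/3})$ for $\beta=1$;
\item[(b)] $\tO(l^{2-\eta})$ kernel evaluations if $K(x,x')=\exp(-\|x-x'\|^2)$, the examples are
i.i.d.\ with $\|X\|\le R$, and one coordinate has conditional density at most $B$ given the others.
Here $\eta>0$ depends only on $R$, and the implied constant only on $R$, $B$, $\nu$.
\end{itemize}
\end{corollary}

\section{Lower bounds}\label{s:lower}
In this section an algorithm knows the distribution and the kernels, and may use randomness and
unlimited computation. It learns about the sample only by adaptively asking for entries of the kernel
matrices.

\begin{theorem}\label{th:lower}
Let $\nu=\gamma_0=1/2$ and $\tau=1/l$. There are kernels and distributions, depending on $l$, with
the following properties.
\begin{itemize}
\item[(a)] For any given $A\in[5,\ l/\ln^6l]$, OC-SVM satisfies $D(A,1)$, and an algorithm that makes
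$o(l^{4/3}A^{2/3}/\ln l)$ kernel evaluations returns a $\tau$-approximate solution with probability
$o(1)$.
\item[(b)] OC-SVM+ satisfies $D(50,1)$, and an algorithm that makes $o(l^{3/2}/\ln^2l)$ kernel
evaluations returns a $\tau$-approximate solution with probability $o(1)$.
\end{itemize}
In particular, these bounds apply to exact training.
\end{theorem}

In both constructions an example consists of three independent uniform features: a number
$z\in[0,1]$, a category $c\in\{1,\dots,n\}$, and a sign $\sigma=\pm1$. Diagonal kernel entries, and
entries between different categories, depend only on the values of $z$. The following lemma says
that the signs then stay hidden.

\begin{lemma}\label{l:hidden}
Let an algorithm make $o(l\cdot n)$ evaluations. With probability $1-o(1)$, some category contains a
set $J$ of at least $l/(10n)$ examples with $1/8<z_j\le1/4$ and the following property. Let
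$\mathcal I$ consist of all values of $z$, all categories, the signs outside $J$, and the random
choices and answers of the algorithm. Then $J$ is determined by $\mathcal I$, and given $\mathcal I$
the signs in $J$ are independent and uniform. Consequently, a function of $\mathcal I$ predicts
$\sum_{j\in J}\sigma_j$ within $\ell$ with probability at most $o(1)+O\big((1+\ell)\sqrt{n/l}\big)$.
\end{lemma}

We show that a $\tau$-approximate solution gives such a prediction. In OC-SVM it is read from the
position of the threshold inside a category, which works for $n$ up to about $l^{1/3}$ when $A$ is
fixed. In OC-SVM+ about $\sqrt l$ uncapped coefficients are positive. Each of them gives an equation,
so $n$ can be about $\sqrt l$.

\section{Discussion and future work}\label{s:disc}
The caching rules compared in~\cite{lange} decide whether a function value is updated or
recalculated, but they always obtain it exactly. Our results show that a polynomial saving is
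available when the precision depends on the margin. The same applies to the contribution of the
at-bound support vectors, which is needed exactly only for the few examples in the final cache.

There are several limitations. Our constants are large, and we report no experiments. The algorithms
have a small failure probability and do not produce a deterministic certificate. Algorithm~3 is
economical in kernel evaluations only; we do not claim that its arithmetic cost is subquadratic. The
lower bounds are worst-case statements for black-box kernels, so a fixed smooth kernel in low
dimension may allow faster training.

It remains open to implement Theorem~\ref{th:any} with a comparable number of arithmetic operations,
and to find the sharp dependence on $A$ for OC-SVM+.

\section{Conclusion}\label{s:concl}
A linear number of support vectors does not force a quadratic training cost. For bounded black-box
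kernels, fixed normalized hyperparameters and i.i.d.\ data with a bounded score density, the
worst-case number of kernel evaluations for exact training is $l^{4/3}$ without privileged
information and $l^{3/2}$ with it, up to logarithmic factors. Randomized shrinking attains both
bounds.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{l:shrink}]
Indices fixed at $1$ have $g_k<\rho$, and indices fixed at $0$ have $g_k>\rho$. So $\rho$ is the
$(q-j)$-th smallest cached score, and $|\hat\rho-\rho|\le r$. Hence $\hat g_k-\hat\rho$ is within
$2r$ of $g_k-\rho$. By \eqref{kkt}, the removed indices are fixed correctly and have positive margin.
The remaining ones have $m_k\le4r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:steps}]
Let $W^\circ=Ua^\circ$. The hypothesis and the optimality of $a^\circ$ give
\[
\ip{W_i}{Ua^i-W^\circ}+d^\top(a^i-a^\circ)\le0\le\ip{W^\circ}{Ua^i-W^\circ}+d^\top(a^i-a^\circ).
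\]
Thus $\ip{W_i-W^\circ}{Ua^i-W^\circ}\le0$. Put $Z_i=i(W_i-W^\circ)$ and $\xi_i=Z_{i+1}-Z_i$. Then
$\|\xi_i\|\le2\mu$, and the conditional mean of $\xi_i$ is $Ua^i-W^\circ$. So $\ip{Z_i}{\xi_i}$ has
nonpositive conditional mean.

Let $R=12\mu\sqrt{sL}$, and let $T$ be the first time at which $\|Z_T\|>R$. If $T\le s$, then
\[
R^2<4\mu^2s+\sum_{i<T}2\ip{Z_i}{\xi_i},
\]
so the sum exceeds $R^2/2$. Its terms are at most $4\mu R$ in absolute value. By Azuma's inequality,
this has probability at most $\exp(-R^2/(128\mu^2s))\le e^{-L}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:land}]
We work in the span of the $u_k$, which has dimension at most $l$. Let $X_i=u_ku_k^\top$ if $k$
becomes a landmark in round $i$, and $X_i=0$ otherwise. Let $\E_i$ be the expectation given
everything before this coin toss. Since $0\preceq X_i\preceq I$,
\[
\ln\E_ie^{-X_i}\preceq\E_ie^{-X_i}-I\preceq-\tfrac12\E_iX_i .
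\]
Lieb's concavity theorem gives
$\E\operatorname{tr}e^{V+Y}\le\operatorname{tr}\exp(V+\ln\E e^Y)$ for a fixed symmetric $V$ and a
random symmetric $Y$ (see~\cite{tropp}). Therefore
$\operatorname{tr}\exp\sum_{i\le s}(\frac12\E_iX_i-X_i)$ is a nonnegative supermartingale with
initial value at most $l$.

By the maximal inequality, it never exceeds $e^L$, except with probability $le^{-L}$. Then
$\frac12\sum_j\pi_ju_ju_j^\top\preceq\sum_iX_i+LI$ at all times. So for every $v$ orthogonal to the
landmarks,
\[
\sum_j\pi_j\ip{u_j}v^2\le2L\|v\|^2 .
\]
Part (a) is the case $v=(I-P)u_k$. For (b), take $v=(I-P)U\Delta$ and apply the Cauchy--Schwarz
inequality:
\[
\|v\|^2=\sum_{k\notin S}\Delta_k\ip{u_k}v
\le\Big(\sum_{k\notin S}\Delta_k^2/\pi_k\Big)^{1/2}\sqrt{2L}\,\|v\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:est}]
The second term of \eqref{est} equals $\ip{u_k}{PU(b-\tilde b)}$. So the error is
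$\sum_j\ip{(I-P)u_k}{u_j}(\tilde b_j-b_j)$. Its terms are independent, centered, and at most $1/\pi$
in absolute value. By Lemma~\ref{l:land}(a), their total variance is at most $2L/(p\pi)$. With
probability at least $1-2e^{-L}$, Bernstein's inequality bounds the error by
$2L/\sqrt{p\pi}+2L/(3\pi)$. This is at most $3L/\sqrt{p\pi}$ because $\pi\ge p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
\emph{Algorithm~1.} While the cache is safe, $a^\circ$ is among the points over which a step
minimizes. So the hypothesis of Lemma~\ref{l:steps} holds with $\mu=2M$. Formally, we apply the lemma
to the process that switches to $a^s=a^\circ$ after the first time $\|W_s-W^\circ\|>r_s$. Before that
time the cache is safe by Lemma~\ref{l:shrink}. A union bound shows that this time does not occur,
except with probability $le^{-L}$.

After step $s$ we have $|\C|\le N(4r_s)$. By Proposition~\ref{prop}(b), this is
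$O(\Lambda l\sqrt{L/s})$. If the indices fixed at $1$ are kept in a list, a step takes $\tO(|\C|)$
operations. The sum over $s\le l$ is $\tO(l^{3/2})$. The last cache has size $\tO(\sqrt l)$, so
setting up the final program also costs $\tO(l^{3/2})$.

\emph{Algorithm~2.} Suppose that the cache is safe at the start of a stage. By Lemma~\ref{l:est},
$|d_k-(Gb)_k|\le\varepsilon$ on $\C$. The cached part $a^\circ_\C$ solves the problem of step~3 with
the exact linear term $(Gb)_k$. Let $\tilde a$ solve it with the term $d$. Adding the two optimality
inequalities gives
\[
\|U(\tilde a-a_\C^\circ)\|^2\le\varepsilon\|\tilde a-a_\C^\circ\|_1\le\varepsilon n\le r^2/9 .
\]
Lemma~\ref{l:steps} with $\mu=n$ gives $\|W_s-U\tilde a\|\le r/3$. Hence $|\hat g_k-g_k|\le r$, and
Lemma~\ref{l:shrink} applies. The failure probabilities of all stages, and of Lemma~\ref{l:land}, sum
to less than $1/l$.

By Proposition~\ref{prop}(a), each stage starts with $n\le8\Lambda r$. So $\varepsilon\ge r/(72\Lambda)$
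and $s=O(L\Lambda^2)$, and step~3 costs $\tO(l)$. With high probability there are $O(l^{1/3})$
landmarks. Then the second terms of \eqref{est} cost $O(l|S|+|S|^3)=O(l^{4/3})$ per stage. The first
terms cost
\[
O\Big(nl\Big(p+\frac{L^2}{p\varepsilon^2}\Big)\Big)
=O\Big(l^{4/3}+\frac{L^2\Lambda^3l^{5/3}}r\Big)=\tO(l^{4/3}).
\]
There are $O(\ln l)$ stages, and the last cache has size $O(\Lambda l^{1/3})$.

For (c), the rows of the landmarks are recalculated at each stage. So only a constant number of
vectors, the matrix $G_{SS}$, and the final program are stored.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}]
In an epoch, each index is selected at most $1/p$ times. This bounds the number of quadratic
programs. Except with probability $o(1/l)$, Lemmas~\ref{l:land} and~\ref{l:est} hold for all runs,
epochs, levels and indices. We follow the process until the first failure of one of them, if any.

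\emph{The model.} For every feasible $a$,
\[
F(a)-F(b)-\Psi(a)=\sum_k\big(((Gb)_k-v_k)\Delta_k+e_k|\Delta_k|\big)+\tfrac12\|(I-P)U\Delta\|^2 .
\]
The $k$-th term of the sum lies in $[0,2e_k|\Delta_k|]$. For $k\notin S$ we have $|\Delta_k|\le1$ and
$L/\pi_k\le e_k$. So by Lemma~\ref{l:land}(b), the right side lies between $0$ and
$3\sum_ke_k|\Delta_k|$. The point $a$ of step~2 has $\Psi(a)\le\Psi(a^\circ)$. With \eqref{growth}
this gives
\begin{equation}\label{key}
\sum_km_k|a_k-a_k^\circ|\le F(a)-F(a^\circ)\le3E .
\end{equation}
The last epoch ends with $E=0$. Hence every run that finishes returns an exact solution.

It remains to bound the cost of the first run with $n:=pl\ge H$. We have $n\le2H$, and \eqref{H} gives
\begin{equation}\label{prof}
\sum_k\min\Big(1,\frac1{pm_k^2}\Big)\le n,\qquad\text{hence}\qquad
N(y)\le npy^2\quad\text{for }y\ge p^{-1/2}.
\end{equation}

\emph{Progress between epochs.} Let $D=\#\{k:b_k\ne a_k^\circ\}$ and $c_1=3\cdot10^6$. We claim that
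$D\le c_1npt^2$ at the start of each epoch with $t>0$, and that $D\le c_1n$ at the start of the last
epoch. In the first epoch $npt^2=l$, so the claim holds.

At the end of an epoch with $t>0$, put $x=\|a-a^\circ\|_1$. Then $\|\Delta\|_1\le x+D$, and
\eqref{key} gives $\sum_km_k|a_k-a_k^\circ|\le12t(x+D)$. Splitting the indices at margin $300t$,
we get
\[
x\le N(300t)+\frac{x+D}{25}.
\]
A coordinate with $m_k>0$ is rounded incorrectly only if $|a_k-a_k^\circ|\ge1/2$. So the new value of
$D$ is at most
\[
N(0)+2x\le4N(300t)+\frac D{12}\le\Big(360000+\frac{c_1}{12}\Big)npt^2\le c_1np(t/2)^2 .
\]
This proves the claim, since $p(t/2)^2<1$ for the last positive $t$.

\emph{The length of an epoch.} Call an index \emph{useful} if $e_k>t$ and at least one of the
conditions $m_k\le12e_k$, $b_k\ne a_k^\circ$ holds. Suppose that step~4 is reached. Indices with
$e_k\le t$ contribute at most $t\|\Delta\|_1<E/4$ to $E$. Indices with $b_k=a_k^\circ$ and
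$m_k>12e_k$ contribute at most $E/4$, by \eqref{key}. So the selected index is useful with conditional
probability at least $1/2$.

Each selection of $k$ adds $p$ to $\pi_k$, and $e_k\ge y$ requires $\pi_k\le9L^2/(py^2)$. By
\eqref{prof} and the claim, the number of useful selections in an epoch is at most
\[
\frac1p\sum_k\min\Big(1,\frac{1296L^2}{pm_k^2}\Big)+\frac Dp\min\Big(1,\frac{9L^2}{pt^2}\Big)
=O\Big(\frac{L^2n}p\Big),
\]
where the second minimum is $1$ for $t=0$. By Azuma's inequality, the total number of selections is
also $O(L^2n/p)$, except with probability $e^{-L}$. Hence $\sum_k\pi_k=O(L^2n)$ at the end of the
epoch.

\emph{The cost.} By the Chernoff bound, the coin tosses add $O(L^2n)$ indices to $S$, except with
probability $O(e^{-L})$. At most $\sum_k\pi_k$ further indices are added because $\pi_k=1$. Each row
costs $l$ evaluations. All estimates for index $k$ together cost $O(\pi_kl+L^2)$. So an epoch costs
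$O(L^2l\,n)$, and the run costs $O(L^3l\,n)$. This is within its budget if $c_0$ is large. The budgets
of the earlier runs form a geometric series.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Let $\theta=\sqrt{l/n}\ge1$. By Proposition~\ref{prop}(a),
\[
\sum_k\min\Big(1,\frac{\theta^2}{m_k^2}\Big)=\int_\theta^\infty\frac{2\theta^2}{t^3}N(t)\,dt
\le2\Lambda l(\theta/l)^\beta=2\Lambda l(nl)^{-\beta/2}.
\]
This is at most $n$ once $nl\ge(2\Lambda l^2)^{2/(2+\beta)}$. So $lH\le(2\Lambda l^2)^{2/(2+\beta)}$,
and Theorem~\ref{th:any} applies.

(b) We verify Condition $D$ with Cartan's estimate (Levin~\cite[Lecture 11]{levin}), which we use in
the following form. Let $\psi$ be analytic, $\psi(0)=1$, and $\ln|\psi|\le Q$ for $|\zeta|\le2eR'$.
For $0<\epsilon<1$ we have $|\psi(\zeta)|\ge(\epsilon/c_2)^Q$ for $|\zeta|\le R'$, outside discs whose
radii sum to at most $\epsilon R'$. Here $c_2$ is an absolute constant.

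The value $f(X)$ lies in $[\rho_0,1]$, where $\rho_0=e^{-4R^2}$. Fix $\rho$ in this interval, and fix
all coordinates but the distinguished one. Then $f(\zeta)=\sum_jw_je^{-(\zeta-z_j)^2}$, with
$w_j\ge0$, $\sum_jw_j\le1$ and $|z_j|\le R$. For complex $\zeta$ we have
$|f(\zeta)|\le e^{(\operatorname{Im}\zeta)^2}$. At $\zeta_0=-3R-1$ we have $f(\zeta_0)\le\rho_0/e$.

Apply the estimate to $\psi(\zeta)=(f(\zeta_0+\zeta)-\rho)/(f(\zeta_0)-\rho)$ with $R'=4R+1$ and a
number $Q\ge1$ that depends only on $R$. It shows that the set $\{z\in[-R,R]:|f(z)-\rho|\le t\}$ has
length $O(t^{1/Q})$, with a constant that depends only on $R$. So $D(A,1/Q)$ holds with $A=A(R,B)$,
and (a) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:hidden}]
Say that example $j$ is \emph{touched} if some query pairs it with another example of its category.
Consider an auxiliary run in which all off-diagonal queries involving $j$ are answered as if the
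categories were different. This run is independent of $c_j$, and it agrees with the real run until
$j$ is touched. So $j$ is touched within its first $y$ queries with probability at most $y/n$.

If there are at most $\epsilon l\,n$ queries, then at most $2\epsilon l\,n/y$ examples occur in more
than $y$ of them. Taking $y=\sqrt\epsilon\,n$, we see that the expected number of touched examples is
at most $3\sqrt\epsilon\,l=o(l)$. So with probability $1-o(1)$, at least $l/10$ untouched examples
have $1/8<z_j\le1/4$.

Let $J$ consist of these examples in the first category that has the most of them. Changing signs in
$J$ changes no answer and does not change $J$. Hence these signs are conditionally independent and
uniform. Their sum takes each value with probability $O(|J|^{-1/2})$.
\end{proof}

\begin{proof}[Proof of part (a) of Theorem~\ref{th:lower}]
In both parts we will have $n\le l/\ln^5l$. Put $h=10n\ln l/l=o(1)$. By Chernoff and union bounds, the
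following hold with probability $1-o(1/l)$, and we assume them.
\begin{itemize}
\item[(i)] Each category has at most $2l/n$ examples.
\item[(ii)] The empirical distribution function of $z$ is within $o(1)$ of the uniform one.
\item[(iii)] Each pair $(c,\sigma)$ occurs in each subinterval of $[0,1]$ of length $h$.
\end{itemize}
For (iii), note that a pair misses a given cell of length $h/2$ with probability at most $l^{-5/2}$,
and that there are $O(l)$ combinations of a pair and a cell.

Let $\lambda=A/5$, $n=\lfloor(l\lambda^2)^{1/3}/\ln l\rfloor$, $y=1+z/\lambda$, and
\[
K(x,x')=\tfrac15\big(yy'+\sigma\sigma'\mathbf 1[c=c']\big).
\]
For a feasible $\alpha$, put $Y=\sum_j\alpha_jy_j\in[M,2M]$, $\omega=Y/\lambda$, and
$w_c=\sum_{c_j=c}\alpha_j\sigma_j$. Then
\[
5Mf(x)=Y+\omega z+\sigma w_c .
\]
The slope of $f$ in $z$ is at least $1/A$, so $D(A,1)$ holds.

Let the output $\alpha$ be $\tau$-approximate. Since $5M\tau<3$, there is a number $\rho$ such that
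\[
\alpha_k<1\ \Rightarrow\ \omega z_k+\sigma_kw_{c_k}\ge\rho,\qquad
\alpha_k>0\ \Rightarrow\ \omega z_k+\sigma_kw_{c_k}\le\rho+3 .
\]
We have $\omega\to\infty$ and $n/\lambda\to\infty$. So (i) gives $|w_c|\le2l/n=o(\omega)$. Together
with $\sum_k\alpha_k=l/2$ and (ii), this shows that $\alpha_k=1$ for $z_k<1/2-o(1)$ and $\alpha_k=0$
for $z_k>1/2+o(1)$.

Let $z_{c,\sigma}$ be the largest $z_k>1/4$ among the examples with the pair $(c,\sigma)$ and
$\alpha_k>0$. By (iii) it exists, and the next example with this pair is within $O(h)$ of it. That
example has a zero coefficient. Hence $\omega z_{c,\sigma}+\sigma w_c=\rho+O(1+\omega h)$, and
\[
2w_c=\omega(z_{c,-1}-z_{c,+1})+O(1+\omega h).
\]

Take the category $c$ and the set $J$ of Lemma~\ref{l:hidden}. The numbers $\omega$, $z_{c,\pm1}$ and
the terms of $w_c$ outside $J$ are functions of $\mathcal I$, and $\alpha_j=1$ on $J$. So a function of
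$\mathcal I$ predicts $\sum_{j\in J}\sigma_j$ within $O(1+\omega h)=O((l/\lambda)^{1/3})$. But
$\sqrt{l/n}\ge(l/\lambda)^{1/3}\sqrt{\ln l}$. By Lemma~\ref{l:hidden}, this has probability $o(1)$.
\end{proof}

\begin{proof}[Proof of part (b) of Theorem~\ref{th:lower}]
Let $n=\lfloor\sqrt l/\ln^2l\rfloor$, $y=1+z$, and $\bar\sigma=\sigma\mathbf 1[z\le1/4]$. The original
feature is $z$, and the privileged features are $(z,c,\sigma)$. The kernels are
\[
K=\tfrac15\big(yy'+\mathbf 1[z=z']\big),\qquad
K^*=\tfrac15\big(yy'+\bar\sigma\bar\sigma'\mathbf 1[c=c']\big).
\]
We assume (i)--(iii). Put $Y=\sum_j\alpha_jy_j$, $V=\sum_j\delta_jy_j$, $\omega=2Y-V$, and
$w_c=\sum_{c_j=c}(\alpha_j-\delta_j)\bar\sigma_j$. The $z_j$ are almost surely distinct, and
$\gamma=M$. So $5M$ times the objective is
\[
Q=Y^2+(Y-V)^2+\sum_k\alpha_k^2+\sum_cw_c^2,
\]
and the function values are given by
\[
T_k:=5M(f_k+f_k^*)=\omega y_k+\alpha_k+\bar\sigma_kw_{c_k},\qquad
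5Mf_k^*=(Y-V)y_k+\bar\sigma_kw_{c_k}.
\]

\emph{The shape of a solution.} Spread $\alpha$ uniformly over the examples with $z\le l^{-1/4}$, and
put $\delta$ on the half of the examples with the smallest $z$. With probability $1-o(1/l)$, the first
group has at least $l^{3/4}/2$ examples, and at most $2l^{3/4}/n$ of them are in any category. Then
$w_c=O(l/n)$, and this feasible point has $Q=(17/16+o(1))M^2$. By convexity, a $\tau$-approximate
solution is within $O(l)$ of the minimum of $Q$.

On the other hand, every feasible point has $Y\ge M$ and $V\ge(5/4-o(1))M$. Convexity also gives
\[
Y^2+(Y-V)^2\ge\tfrac{17}{16}M^2+\tfrac32M(Y-M)+\tfrac12M\big(V-\tfrac54M\big).
\]
Therefore every $\tau$-approximate solution satisfies
\begin{equation}\label{shape}
Y=(1+o(1))M,\qquad V=(\tfrac54+o(1))M,\qquad \max_k\alpha_k+\max_c|w_c|=o(l).
\end{equation}
For a new example with given $(c,\sigma)$, both $f+f^*$ and $f^*$ are almost everywhere affine in $z$
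on each of two intervals. By \eqref{shape}, their slopes are at least $1/20-o(1)$ in absolute value.
This proves $D(50,1)$.

Next, \eqref{shape} gives $T_k=\frac34My_k+o(l)$ and $5Mf_k^*=-\frac14My_k+o(l)$. By the conditions of
$\tau$-approximation and (ii), $\alpha_k=0$ for $z_k>1/8$, and $\delta_k=1$ for $z_k\le1/4$.

\emph{Each category has a support vector.} We can now write $w_c=w_c'-B_c$, where
$w_c'=\sum_{c_j=c}\alpha_j\bar\sigma_j$ and $B_c=\sum_{c_j=c}\bar\sigma_j$. Since
$\E\sum_cB_c^2\le l$, we have $\sum_cB_c^2\le l^{5/4}$ with probability $1-o(1)$. With probability
$1-o(1)$ we also have at most $2\sqrt l$ examples with $z\le l^{-1/2}$.

Let $\theta=\min_kT_k-\omega$. If $\alpha_k>0$, then $T_k\le\omega+\theta+3$. Multiplying by
$\alpha_k$ and summing, we get
\[
(\theta+3)M\ge\omega\sum_k\alpha_kz_k+\sum_k\alpha_k^2+\sum_cw_c'(w_c'-B_c).
\]
The last sum is at least $-\frac14\sum_cB_c^2\ge-l^{5/4}$. If half of the mass of $\alpha$ lies on
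$z\le l^{-1/2}$, then the second term is $\Omega(l^{3/2})$. Otherwise the first term is. Hence
$\theta=\Omega(\sqrt l)$.

In a category $c$, choose a sign with $\sigma w_c\le0$. By (iii), there is an example $k$ with this
pair and $z_k\le h$. From $T_k\ge\omega+\theta$ we get $\alpha_k\ge\theta-\omega h>0$, because
$\omega h=O(\sqrt l/\ln l)$.

\emph{The prediction.} Take the category $c$ and the set $J$ of Lemma~\ref{l:hidden}. Let $k$ be the
first index with $\alpha_k>0$ in this category, and let $k'$ be the first such index outside it. Then
$|T_k-T_{k'}|\le3$. Also $z_k\le1/8$, so $k\notin J$ and $\bar\sigma_k=\sigma_k$.

On $J$ we have $\alpha_j=0$ and $\delta_j=1$. Thus $T_k-T_{k'}$ equals a function of $\mathcal I$
minus $\sigma_k\sum_{j\in J}\sigma_j$. So a function of $\mathcal I$ predicts this sum within $3$.
By Lemma~\ref{l:hidden}, this has probability $o(1)$.
\end{proof}

\end{document}
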